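\documentclass[11pt]{article}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{fullpage}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}{Definition}[section]
\theoremstyle{remark}
\newtheorem*{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\Ev}{\mathcal{E}}
\newcommand{\eps}{\epsilon}
\newcommand{\floor}[1]{\lfloor #1 \rfloor}
\newcommand{\ceil}[1]{\lceil #1 \rceil}

\begin{document}

\title{On Constant Distortion with Representative Candidates:\\ A Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider elections in which voters lie in a metric space and rank the
candidates by distance, and the candidates are sampled independently from the
voters. Cheng, Dughmi, and Kempe determined which positional voting systems
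(with non-increasing scores) have expected distortion bounded by a constant in
this model, uniformly over metric spaces and numbers of candidates.

We give a short, self-contained proof of their theorem in full generality.
Sufficiency follows by taking expectations in one deterministic inequality.
Necessity follows from an explicit finite metric space in which the outcome is
decided by comparing just three numbers derived from the scoring rule. The
proof also yields a simpler form of the characterization: for some fixed
$\eps>0$ and all large numbers of candidates, the score, normalized to $[0,1]$,
must drop between the quantiles $\eps$ and $1-\eps$ of the ballot by more than
$\eps$ times the difference between the top score and the average score.
\end{abstract}

\section{Introduction}

A voting rule that sees only rankings cannot always find the candidate who is
best for the population, and its \emph{distortion} \cite{PR06} measures how
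much is lost. In the metric model of Anshelevich et al.~\cite{ABP15}, voters
prefer nearer candidates, and a candidate's cost is his average distance from
the voters. Positional rules do poorly here when an adversary places the
candidates. The distortion of Plurality and Borda Count is linear in the number
$n$ of candidates \cite{ABP15}, and Skowron and Elkind~\cite{SE17} showed that
no positional system keeps it bounded. See \cite{AFSV21} for a survey.

Cheng, Dughmi, and Kempe~\cite{CDK17} proposed to study \emph{representative}
candidates, who are drawn i.i.d.\ from the voters. After treating two
candidates, they characterized in \cite{CDK18} the positional systems whose
expected distortion stays bounded for all $n$. Borda Count is such a system,
whereas Plurality and Veto are not.

The only proof of this characterization known to us is the original one, and
both of its directions are rather technical. Sufficiency rests on a lemma
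showing that the characterizing inequality survives a shift of its indices,
followed by a Chernoff bound and an integration over radii. Necessity uses a
random metric on $n^3$ points, joined to a continuum that is cut into $(n^3)!$
intervals. It then needs a concentration bound for how often each candidate in
the large cluster occupies each position.

Our contribution is a proof of the same theorem that needs none of these steps.
We keep the outline of \cite{CDK18} and change one idea in each direction.

For sufficiency, Cheng et al.\ take a ball of radius $r$ that holds most voters
and candidates, and compare a distant candidate with the average candidate in
the ball. Candidates just outside the ball can occupy the top of a ballot, which
is what forces the shifting lemma. We average over the ball of radius $3r$
instead. This ball contains the top of every central voter's ballot, so the
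characterizing inequality applies with no shift. We also let $r$ depend on the
candidates who are running, after which linearity of expectation finishes the
proof.

For necessity, we borrow from \cite{CDK18} the plan of letting a small, united
cluster defeat a large, divided one, as well as the device of indexing voters
by permutations. (A point mass opposing many nearly equidistant locations
already appears in \cite{CDK17}.) The new observation is that the large cluster
need not split its votes evenly. It is enough to divide it into a constant
number of ``towns,'' each of which prefers its own candidates. The metric is
then finite and deterministic, and the scores of the competing candidates can
be bounded by inspection.

This construction leads directly to a simpler, equivalent form of the
characterization. From it, the criterion of \cite{CDK18} in terms of limit
scoring rules follows in a few lines.

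\section{Preliminaries}

We work in the model of \cite{CDK18}. Numbered statements from that paper are
cited according to its arXiv version.

\subsection{Voters, Candidates, and Rankings}

An \emph{instance} is a metric space $(\Omega,d)$ together with a probability
distribution $q$ of voters on it, possibly with point masses. We write $B(o,r)$
for the closed ball of radius $r$ around $o$. The slate $C$ consists of
$n\ge 2$ candidates whose locations are independent samples from $q$. Several
candidates may share a location.

Voters list the candidates from nearest to farthest, and
$\pi_v(i)\in\{0,\dots,n-1\}$ is the position of candidate $i$ on the ballot of
voter $v$. Ties may be resolved in any (measurable) way, subject to the
convention of \cite{CDK18} that voters who share a location cast the same
ballot.

\subsection{Social Cost and Distortion}

The \emph{cost} of a location or candidate $i$ is $c_i=\E_{v\sim q}[d(v,i)]$.
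So that ratios of costs are defined, we assume that costs are finite and that
$c^*:=\inf_{o\in\Omega}c_o$ is positive. (If $c^*=0$, then all voters and
candidates are at a single point.) If $w$ wins the election on the slate $C$,
its \emph{distortion} is
\[
  D(C)=\frac{c_w}{\min_{i\in C}c_i}.
\]
A voting system has \emph{constant expected distortion} if one constant bounds
$\E_C[D(C)]$ for all instances and all $n$.

\subsection{Positional Voting Systems}

\begin{definition}[Positional Voting System]
A positional voting system $\V$ specifies, for each $n\ge2$, a non-increasing
\emph{scoring rule} $g_n:\{0,\dots,n-1\}\to[0,1]$ with $g_n(0)=1$ and
$g_n(n-1)=0$. It elects a candidate maximizing the score
$\sigma(i)=\E_{v\sim q}[g_n(\pi_v(i))]$.
\end{definition}

Our upper and lower bounds both hold for every way of breaking ties, on ballots
and among the top scorers. We denote the average score by
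$\bar g_n=\frac1n\sum_{k=0}^{n-1}g_n(k)$, and note that $\bar g_n<1$. The next
definition is needed only for Corollary~\ref{cor:limit}.

\begin{definition}[Consistency]
The system $\V$ is \emph{consistent}, with \emph{limit scoring rule}
$g:\mathbb{Q}\cap[0,1]\to[0,1]$, if every rational $x\in[0,1]$ satisfies
\[
  \limsup_{n\to\infty} g_n(\ceil{x(n-1)})\;\le\; g(x)\;\le\;
  \liminf_{n\to\infty} g_n(\floor{x(n-1)}).
\]
\end{definition}

\section{The Characterization}

The equivalence of (a) and (b) below is the main theorem of Cheng et
al.~\cite[Theorem~3.1]{CDK18}. Condition (c) is the simpler form that our proof
passes through.

\begin{theorem}\label{thm:main}
For every positional voting system $\V$, the following are equivalent.
\begin{enumerate}
\item[(a)] $\V$ has constant expected distortion.
\item[(b)] There are $y\in(0,1)$ and $n_0$ such that for all $n\ge n_0$, with
$Y=\ceil{y(n-1)}$,
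\begin{equation}\label{eq:cdk}
  y\sum_{k=0}^{Y-1}\bigl(g_n(k)-g_n(Y)\bigr)
  \;>\;(1-y)\sum_{k=n-Y}^{n-1}\bigl(1-g_n(k)\bigr).
\end{equation}
\item[(c)] There are $\eps\in(0,1)$ and $n_0$ such that for all $n\ge n_0$,
with $t=\floor{\eps n}$,
\begin{equation}\label{eq:gap}
  g_n(t)-g_n(n-1-t)\;>\;\eps\,(1-\bar g_n).
\end{equation}
\end{enumerate}
\end{theorem}

Section~\ref{sec:suff} shows (b)$\Rightarrow$(a), and Section~\ref{sec:nec}
shows (a)$\Rightarrow$(c)$\Rightarrow$(b). In Section~\ref{sec:cor}, we recover
the following consequence, which is Corollary~3.2 of \cite{CDK18}.

\begin{corollary}\label{cor:limit}
Suppose that $\V$ is consistent, with limit scoring rule $g$.
\begin{enumerate}
\item If $g$ takes two different values on $(0,1)$, then the expected
distortion of $\V$ is bounded by a constant.
\item If $g$ takes a single value $\gamma<1$ on $(0,1)$, then it is not.
\end{enumerate}
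\end{corollary}

The standard examples can also be read off from \eqref{eq:gap}. For Borda Count
and $\eps=\frac14$, the left-hand side tends to $\frac12$ and the right-hand
side is $\frac18$. For Plurality and Veto, the left-hand side is zero for every
$\eps$ once $n$ is large.

In both directions of the proof, we abbreviate
\[
  L=\sum_{k=0}^{Y-1}\bigl(g_n(k)-g_n(Y)\bigr),\qquad
  R=\sum_{k=n-Y}^{n-1}\bigl(1-g_n(k)\bigr),\qquad
  T=\sum_{k=0}^{n-1}\bigl(1-g_n(k)\bigr).
\]
Thus \eqref{eq:cdk} reads $yL>(1-y)R$, and $T=n(1-\bar g_n)$. The first term of
$T$ is zero, and $R$ collects the $Y\ge y(n-1)$ largest of the other $n-1$
terms. Hence
\begin{equation}\label{eq:RT}
  yT\;\le\;R\;\le\;T.
\end{equation}

\subsection{Sufficiency}\label{sec:suff}

We show that a location which is close on average to both the voters and the
candidates must be close to the winner. This holds for every slate.

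\begin{lemma}\label{lem:near}
Suppose that \eqref{eq:cdk} holds for $n$ and $y$. Let $C$ be any slate of $n$
candidates, with winner $w$. Let $o$ be any location, and put
$\rho=\frac1n\sum_{i\in C}d(o,i)$. Then
\[
  d(o,w)\;\le\;5r,\qquad\text{where}\quad r=\frac{2c_o+\rho}{1-y}.
\]
\end{lemma}

\begin{proof}
By Markov's inequality, $B(o,r)$ misses at most a $\frac{1-y}{2}$ fraction of
the voters and at most a $1-y$ fraction of the candidates. In particular, it
contains at least half of the voters and at least $\ceil{yn}\ge Y$ candidates.

Suppose that $d(o,w)>5r$. Let $S$ be the set of candidates in $B(o,3r)$, and
for each voter $v$ let
\[
  \Delta(v)=\sum_{i\in S}\bigl(g_n(\pi_v(i))-g_n(\pi_v(w))\bigr).
\]
Every voter has $\Delta(v)\ge-T$, because $w$ receives at most one point and
the members of $S$ occupy distinct positions.

Now let $v\in B(o,r)$. She is within $4r$ of every member of $S$ and more than
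$4r$ from $w$. So all terms of $\Delta(v)$ are non-negative, and
$\pi_v(w)\ge|S|\ge Y$. Furthermore, at least $Y$ candidates are within $2r$ of
her. Her top $Y$ choices are therefore within $2r$ of her, and thus belong to
$S$. Their terms alone give $\Delta(v)\ge L$.

By \eqref{eq:cdk} and \eqref{eq:RT}, $L>(1-y)T$. Averaging over the voters, we
obtain
\[
  \sum_{i\in S}\bigl(\sigma(i)-\sigma(w)\bigr)\;=\;\E_{v\sim q}[\Delta(v)]
  \;\ge\;\frac12\,L-\frac{1-y}{2}\,T\;>\;0.
\]
So some member of $S$ outscores the winner, a contradiction.
\end{proof}

Now assume (b), and fix a location $o$. Each candidate is distributed like a
voter, so $\E_C[\rho]=c_o$. The triangle inequality gives
$c_w\le c_o+d(o,w)$. We bound $d(o,w)$ by Lemma~\ref{lem:near} if $n\ge n_0$,
and trivially by $n\rho$ if $n<n_0$ (cf.\ \cite[Lemma~3.3]{CDK18}). In both
cases,
\[
  \E_C[c_w]\;\le\;K c_o,\qquad\text{where}\quad
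  K=1+\max\Bigl\{n_0,\frac{15}{1-y}\Bigr\}.
\]
Since $o$ was arbitrary, $\E_C[D(C)]\le\E_C[c_w]/c^*\le K$. This proves (a).

\subsection{Necessity}\label{sec:nec}

Fix integers $m\ge4$ and $n\ge16m^2$, and let $\eps=\frac1{2m}$ and
$t=\floor{\eps n}$. We construct an instance on which any scoring rule
violating \eqref{eq:gap} has expected distortion at least $(m-3)/10$.

Most voters live in a cluster $A$, which is divided into small towns. Far away
is a cluster $F$, consisting of a hub and a jury. The hub is twice as large as
a town and unanimously supports one candidate. The jury ranks the candidates
from $A$ last, in all possible orders, so that none of them escapes the bottom
positions.

\begin{definition}\label{def:instance}
The space $\Omega=A\cup F$ consists of the following $m-1$ \emph{groups}. The
mass of each group is spread uniformly over its locations.
\begin{itemize}
\item $A$ consists of $m-3$ \emph{towns}, each with $n^2$ locations and mass
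$1/m$.
\item $F$ consists of the \emph{hub}, a single location $h$ of mass $2/m$, and
the \emph{jury}, which has mass $1/m$ and one location for each bijection
$\tau:A\to\{1,\dots,|A|\}$.
\end{itemize}
Distinct locations of $A$ are at distance $1$ if they are in the same town, and
at distance $2$ otherwise. Distinct locations of $F$ are at distance $1$. For
$u\in A$,
\[
  d(u,h)=m\qquad\text{and}\qquad d(u,\tau)=m+\frac{\tau(u)}{|A|}.
\]
\end{definition}

This is a metric, since every triangle has either three sides in $[1,2]$, or
one side in $[1,2]$ and two sides in $[m,m+1]$.

Let $\Ev$ be the event that every group contains at least $\eps n$ candidates
and no two candidates share a location in $A$.

\begin{lemma}\label{lem:likely}
$\Pr[\Ev]>\frac12$.
\end{lemma}

\begin{proof}
The number of candidates in a group has mean $\mu\ge n/m=2\eps n$ and variance
at most $\mu$. By Chebyshev's inequality, it is below $\eps n$ with probability
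at most $4/\mu\le4m/n$. Two given candidates share a location in $A$ with
probability at most $1/(mn^2)$. So $\Ev$ fails with probability at most
$4m^2/n+\binom n2/(mn^2)\le\frac14+\frac18$.
\end{proof}

\begin{lemma}\label{lem:far}
If $g_n$ violates \eqref{eq:gap} and $\Ev$ occurs, then the winner is in $F$.
\end{lemma}

\begin{proof}
Let $b$ be the candidate ranked first by the voters at the hub. Since the hub
contains a candidate, $b$ is located there. Town voters prefer $b$ to all jury
candidates, and jury voters prefer $b$ to all town candidates. Every voter thus
ranks $b$ ahead of at least $t$ others, and
\begin{equation}\label{eq:b}
  \sigma(b)\;\ge\;\frac2m+\Bigl(1-\frac2m\Bigr)g_n(n-1-t).
\end{equation}

Let $i$ be any candidate in $A$. The voters of his own town give him at most
one point each. A jury voter at $\tau$ ranks the candidates from $A$ last, in
the order given by $\tau$. These candidates have distinct locations, so for a
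uniformly random $\tau$, candidate $i$ is equally likely to be in each of those
last positions. His average score from the jury is therefore at most
$\bar g_n$. Every remaining voter prefers all the candidates in her own group
to $i$, and there are at least $t$ of them. Hence
\begin{equation}\label{eq:i}
  \sigma(i)\;\le\;\frac1m+\frac{\bar g_n}{m}+\Bigl(1-\frac2m\Bigr)g_n(t).
\end{equation}
Subtracting \eqref{eq:i} from \eqref{eq:b}, and using that \eqref{eq:gap} is
violated,
\[
  \sigma(b)-\sigma(i)\;\ge\;\frac{1-\bar g_n}{m}-\eps\,(1-\bar g_n)
  \;=\;\frac{1-\bar g_n}{2m}\;>\;0.\qedhere
\]
\end{proof}

Every location in $F$ has cost at least $(1-\frac3m)m=m-3$, and every location
in $A$ has cost at most $2(1-\frac3m)+\frac3m(m+1)<5$. Under $\Ev$, some
candidate is in $A$. By the two lemmas, a violation of \eqref{eq:gap} therefore
forces $\E_C[D(C)]\ge(m-3)/10$.

Now assume (a), and choose $m\ge4$ so that $(m-3)/10$ exceeds the bound on the
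expected distortion. Then \eqref{eq:gap} must hold for $\eps=\frac1{2m}$ and
all $n\ge16m^2$. This proves (c).

Finally, (c) implies (b) with $y=1-\eps^2/2$. Indeed, suppose that
\eqref{eq:gap} holds for $n$ and any $\eps\in(0,1)$. The integer $n-1-Y$ is at
most $(1-y)n\le\eps n$, so $Y\ge n-1-t$. Thus $g_n(t)-g_n(Y)>\eps T/n>0$, and
in particular $t<Y$. Keeping only the first $t+1>\eps n$ terms of $L$, we get
$L>\eps^2T$. Since $y\ge\frac12$, it follows from \eqref{eq:RT} that
\[
  yL\;>\;\frac{\eps^2}{2}\,T\;=\;(1-y)T\;\ge\;(1-y)R.
\]
This completes the proof of Theorem~\ref{thm:main}.

\begin{remark}
We used the model's convention that co-located voters cast the same ballot only
to define $b$. To do without it, split the hub into locations $h_1,\dots,h_N$
of equal mass, at distance $m$ from $A$ and $2$ from the jury, with
$d(h_k,h_l)=1+\frac{k+l}{2N}$ for $k\ne l$. Except with probability at most
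$n^2/N$, the hub candidates have distinct locations. Let $b$ be the one of
least index. He is the unique nearest candidate for every hub voter who does
not share her location with a candidate. So the bound \eqref{eq:b} decreases by
at most $n/N$, while \eqref{eq:i} and the cost bounds are unchanged. For large
$N$, the slack in the two lemmas absorbs both losses.
\end{remark}

\section{Proof of Corollary~\ref{cor:limit}}\label{sec:cor}

We check condition (c) of Theorem~\ref{thm:main}. For the first part, choose
rationals $x,x'\in(0,1)$ with $g(x)>g(x')$, and let
$0<\eps<\min\{x,\,1-x',\,g(x)-g(x')\}$. For large $n$, we have
$t\le\floor{x(n-1)}$ and $n-1-t\ge\ceil{x'(n-1)}$. By monotonicity and
consistency,
\[
  \liminf_{n\to\infty}\bigl(g_n(t)-g_n(n-1-t)\bigr)\;\ge\;g(x)-g(x')\;>\;\eps.
\]
The right-hand side of \eqref{eq:gap} is at most $\eps$, so (c) holds.

For the second part, take any $\eps\in(0,1)$ and a rational $x\in(0,\eps)$. For
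large $n$, we have $t\ge\ceil{x(n-1)}$ and $n-1-t\le\floor{(1-x)(n-1)}$. Hence
\[
  \limsup_{n\to\infty}g_n(t)\;\le\;\gamma\;\le\;\liminf_{n\to\infty}g_n(n-1-t),
\]
and the left-hand side of \eqref{eq:gap} has limit superior at most $0$. On the
other hand, the positions $k\ge t$ show that
$1-\bar g_n\ge(1-\eps)(1-g_n(t))$. So the right-hand side has limit inferior at
least $\eps(1-\eps)(1-\gamma)>0$, and (c) fails. \qed

\section{Conclusions}

With representative candidates, whether a positional system has constant
expected distortion depends on three features of its scoring rules: the score
at an early quantile, the score at a late quantile, and the average score. Our
upper bound does not use the independence of the candidates. It holds, with the
same constant, for any random slate in which each candidate has marginal
distribution $q$.

Like the original theorem, ours only separates bounded from unbounded
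distortion. We have not addressed the question, raised in \cite{CDK18}, of how
fast the distortion of a general positional system grows with $n$.

\end{document}
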